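# Minimax Optimality of Multi-class Geometric Margin Maximization for Balanced Gaussian Classes in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kusunoki and Tatsumi proposed a multi-class support vector machine (SVM) that minimizes the sum of inverse-squared geometric margins, and replaced this nonconvex problem by a convex approximation. We study the exact hard-margin machine. Take a fixed number of Gaussian classes with identity covariance and arbitrary means, $k\to\infty$ examples per class, and dimension $n$ at least twice the sample size. If $\Delta$ is the least distance between the means, the machine attains the minimax error exponent $\Delta^4/(8(\Delta^2+2n/k))$ whenever this exponent diverges. The conventional hard-margin multi-class SVM does not. For $n\gg k\log k$ and $\sqrt{n/k}\ll\Delta^2\ll n/k$, there are three classes on which its error tends to $1/3$. In this range the convex approximation removes exactly half of the responsible bias, for every fixed value $\rho>1$ of its hyperparameter, and fails on the same example. We also give a certificate of global optimality for the nonconvex problem. It yields a closed-form solution when the dimension is large enough and the means are not too far apart.

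## 1 Introduction

The binary support vector machine (SVM) chooses the separating hyperplane that is farthest from the training examples. This distance, the geometric margin, is maximized by fixing the functional margin at one and minimizing the norm of the weight vector.

With three or more classes, the two descriptions lead to different machines. The all-together SVM (AT-SVM) [3,18] uses the functional margin. Tatsumi and Tanino [16] argued for maximizing the geometric margins of all class pairs. Kusunoki and Tatsumi [10] proposed to minimize the sum of their inverse squares, and we call the exact minimizer GM-SVM. They also gave a convex approximation, AT-SVM-SR, with a hyperparameter $\rho$. They observed better accuracy than AT-SVM on several data sets, and left open how accuracy depends on $\rho$. The question behind these works is whether geometric margins really generalize better.

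For two classes, high-dimensional mixtures are well understood. Ndaoud [13] found the minimax error exponent for two symmetric Gaussian classes. Cao et al. [4] and Minsker et al. [11] showed that the hard-margin SVM attains it up to a constant factor when the dimension is large enough. These analyses use the fact that every example becomes a support vector [2,9]. The SVM then coincides with the maximal data piling rule [1,5].

Less is known for more classes. Nakayama et al. [12] studied voting among binary SVMs. Wang et al. [17] proved that AT-SVM without intercepts coincides with least squares interpolation in high dimension. Their error bounds for mixtures assume means that are orthogonal, or nearly so, and of about equal length. For other configurations, least squares classification is known to mask classes that lie between other classes [8, Sect. 4.2].

In this paper, we show that geometric margin maximization needs no assumption on the configuration of the means. All our results concern hard margins, and the statistical results assume classes of equal size $k\to\infty$.

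- For a fixed number of standard Gaussian classes, in dimension at least twice the sample size, GM-SVM attains the minimax exponent with the exact constant whenever this exponent diverges (Theorems 1 and 2). The corresponding consistency result also holds for sub-Gaussian noise whose covariance has sufficiently large effective rank.
- The nonconvex problem has a certificate of global optimality (Theorem 3). For $c$ standard Gaussian classes with squared mean distances $O(n/k)$, in dimension $n\gg c^2k\log(ck)$, it gives the solution in closed form (Theorem 4).
- For standard Gaussian classes with a fixed configuration of means at scale $\Delta$, where $\sqrt{n/k}\ll\Delta^2\ll n/k$ and $n\gg k\log k$, we determine the limiting decisions of all three machines (Theorem 5). AT-SVM masks classes, and AT-SVM-SR corrects half of its bias for every fixed $\rho>1$.

The following table illustrates the difference. The means lie on a line, $\Delta^2=\sqrt n$, and $1\ll k\ll\sqrt n$. The entries are test errors.

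| Means divided by $\Delta$ | AT-SVM | AT-SVM-SR | GM-SVM |
|---|---|---|---|
| $-3,\ 1,\ 2$ | $\to 1/3$ | $\to 1/3$ | $\le e^{-(1-o(1))k/16}$ |
| $0,\pm1,\dots,\pm\frac{c-1}{2}$ ($c\ge5$ odd) | $\ge 1-3/c-o(1)$ | $\to 1-3/c$ | $\le e^{-(1-o(1))k/16}$ |

Section 2 defines the machines and the data model. Section 3 analyzes GM-SVM, and Sect. 4 compares it with the other two machines. Section 5 contains concluding remarks.

## 2 Multi-class SVMs

### 2.1 Classifiers and Margins

Let $x^1,\dots,x^m\in\mathbf R^n$ have labels $y_i\in\{1,\dots,c\}$, where $c\ge3$, and put $M^p=\{i\mid y_i=p\}$. A linear classifier assigns to $x$ a label $p$ that maximizes $f_p(x)=\langle w^p,x\rangle+b_p$. We identify classifiers that differ by a common affine function. The functional margins are
$$\sigma_{qi}=f_{y_i}(x^i)-f_q(x^i),\qquad q\ne y_i .$$
A classifier is *separating* if all of them are positive. In that case we define
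$$h_{pq}=\frac{f_p-f_q}{\|w^p-w^q\|},\qquad u^{pq}=\nabla h_{pq},\qquad \gamma_{pq}=\min_{i\in M^p\cup M^q}|h_{pq}(x^i)| .$$
Thus $h_{pq}$ is the signed distance to the boundary of the pair, and $\gamma_{pq}$ is its geometric margin. Let $\bar x^p$ be the centroid of class $p$, and $D_{pq}=\|\bar x^p-\bar x^q\|$. Averaging over each class gives
$$h_{pq}(\bar x^p)\ge\gamma_{pq},\qquad 2\gamma_{pq}\le\langle u^{pq},\bar x^p-\bar x^q\rangle\le D_{pq}. \tag{1}$$

Let $\mathcal A\subset\mathbf R^m$ consist of the vectors that sum to zero on every $M^p$, and let $V=\{\sum_i\alpha_ix^i\mid\alpha\in\mathcal A\}$. Write $P$ for the orthogonal projection onto $V$, and $Q=I-P$. All examples of class $p$ have the same image $v^p=Qx^i$. We call
$$f_p(x)=\langle v^p,x\rangle-\tfrac12\|v^p\|^2$$
the *piling classifier*. It is the discriminative common vector rule of [6]. If the $v^p$ are distinct, its geometric margins are $L_{pq}/2$, where
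$$L_{pq}^2=\|v^p-v^q\|^2=D_{pq}^2-\|P(\bar x^p-\bar x^q)\|^2. \tag{2}$$

### 2.2 Three Machines

AT-SVM solves
$$\text{minimize}\ \sum_{p<q}\|w^p-w^q\|^2\quad\text{subject to}\quad\sigma_{qi}\ge1\ \ (q\ne y_i). \tag{AT}$$

GM-SVM solves the following problem, which is (P1) of [10] up to a constant factor:
$$\text{minimize}\ \sum_{p<q}(2\gamma_{pq})^{-2}\quad\text{over separating classifiers}. \tag{GM}$$
We do not assume that the infimum is attained. The tuples $(h_{pq})$ of separating classifiers form a bounded set, and an *optimal solution* means any limit of such tuples along a minimizing sequence. This includes every minimizer. An optimal solution predicts $p$ where $h_{pq}>0$ for all $q\ne p$. This determines a label outside finitely many hyperplanes.

AT-SVM-SR first solves (P3) of [10], with additional variables $s_{pq}=s_{qp}$:
$$\begin{aligned}\text{minimize}\quad&\sum_{p<q}\frac{\|w^p-w^q\|^2}{s_{pq}}\\ \text{subject to}\quad&\sigma_{qi}\ge\frac{s_{pq}+\rho}{1+\rho}\ \ (i\in M^p,\ q\ne p),\qquad 1\le s_{pq}\le\rho^2 .\end{aligned}\tag{SR}$$
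Its second phase fixes $\sqrt{s_{pq}}$ at the least functional margin obtained for the pair. It then minimizes the same objective subject to $\sigma_{qi}\ge\sqrt{s_{pq}}$.

### 2.3 The Data Model

Each class has $k$ examples, so $m=ck$. We assume
$$x^i=\mu^{y_i}+z^i,$$
where the $z^i$ are independent copies of $z=A\xi$. The matrix $A$ has operator norm at most one. The coordinates of $\xi$ are independent, with mean zero, variance one, and sub-Gaussian norm bounded by a fixed constant. In the *standard Gaussian model*, $z\sim N(0,I_n)$. Put
$$T=\mathbb E\|z\|^2,\qquad \tau=\frac Tk,\qquad \Delta_{pq}=\|\mu^p-\mu^q\|,\qquad S(\Delta)=\frac{\Delta^2}{2\sqrt{\Delta^2+2\tau}},$$
and $\Delta_{\min}=\min_{p\ne q}\Delta_{pq}$. The function $S$ is increasing. We assume throughout that
$$T\ge C_0m. \tag{3}$$
In the standard Gaussian model, $T=n$ and $C_0=2$. In general, $C_0\ge2$ is a sufficiently large constant depending only on the sub-Gaussian bound.

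The test error, denoted by $\mathrm{err}$, is the probability of misclassifying a new example from a uniformly chosen class, given the training set. We let $k\to\infty$, and $n$, $A$ and the means may depend on $k$. The number $c$ is fixed, except in Sect. 3.5. "With high probability" (w.h.p.) means with probability tending to one. The symbols $O_P$ and $o_P$ denote orders in probability, $a\ll b$ means $a/b\to0$, and $\Phi$ is the standard normal distribution function.

## 3 Analysis of Geometric Margin Maximization

### 3.1 Basic Estimates

We use two known facts.

**(F1)** [15, Theorem 2.1] Let $\xi'$ have independent coordinates with mean zero, variance one and bounded sub-Gaussian norm, and let $\|B\|\le1$. Then $\big|\|B\xi'\|-\|B\|_F\big|\le t$ with probability at least $1-2e^{-c_1t^2}$, where $c_1>0$ depends only on the bound.

**(F2)** [7, Theorem II.13] The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.

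Let $\Pi$ be the projection onto the orthogonal complement of $\mu^1,\dots,\mu^c$. We first show that w.h.p.
$$\Big\|\sum_i\alpha_i\Pi z^i\Big\|\ge\tfrac14\sqrt T\,\|\alpha\|\qquad\text{for all }\alpha\in\mathbf R^m. \tag{4}$$
In the standard Gaussian model this follows from (F2), because $1-1/\sqrt2>1/4$. In general, for a unit vector $\alpha$, the sum equals $\Pi A\xi'$ with $\xi'$ as in (F1), and $T-c\le\|\Pi A\|_F^2\le T$. Apply (F1) with $t=\sqrt T/8$ to a $1/4$-net of the unit sphere with at most $9^m$ points. By (3), w.h.p. all the norms on the net lie between $0.87\sqrt T$ and $1.125\sqrt T$. The operator norm is then at most $1.5\sqrt T$, and the minimum on the sphere is at least $(0.87-0.375)\sqrt T$. This proves (4). In particular, the $x^i$ are linearly independent and the $v^p$ are distinct.

Next, put $\bar z^p=\bar x^p-\mu^p$. For $\xi'$ as above, the variance of $\|A\xi'\|^2$ is $O(\|A^\top A\|_F^2)=O(T)$. We apply this to $\sqrt k\,\bar z^p$ and to $\sqrt{k/2}\,(\bar z^p-\bar z^q)$. Since $\tau\ge1$, we obtain
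$$\begin{gathered}\|\bar z^p\|^2=\tau+O_P(\sqrt{\tau/k}),\qquad \langle\mu^p-\mu^q,\bar z^r\rangle=O_P(\Delta_{pq}/\sqrt k),\\ D_{pq}^2=(1+o_P(1))(\Delta_{pq}^2+2\tau).\end{gathered}\tag{5}$$

Finally, let $v=\bar x^p-\bar x^q$. Every element of $V$ has the form $\sum_i\alpha_iz^i$ with $\alpha\in\mathcal A$, and $\mathbb E\langle v,z^i\rangle$ is constant on each class. Hence (4) gives
$$\|Pv\|^2\le\frac{16}{T}\sum_i\big(\langle v,z^i\rangle-\mathbb E\langle v,z^i\rangle\big)^2 .$$
For each $i$, write $v=v'+\epsilon z^i/k$, where $\epsilon\in\{0,\pm1\}$ and $v'$ is independent of $z^i$. The variance of $\langle v,z^i\rangle$ is at most $2\mathbb E\|v'\|^2+O(T/k^2)=O(\Delta_{pq}^2+\tau)$. Since $m/T=c/\tau$, (2) and (5) yield
$$L_{pq}^2=D_{pq}^2\,(1-O_P(1/\tau)). \tag{6}$$

### 3.2 An Upper Bound on the Error

Fix a pair $p,q$, write $\Delta=\Delta_{pq}$, and assume $S(\Delta)\to\infty$. We show that every optimal solution of (GM) satisfies
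$$h_{pq}(\mu^p)\ge(1-o_P(1))\,S(\Delta). \tag{7}$$
All error terms below depend only on the training set, so they are uniform over optimal solutions. It suffices to prove (7) along a further subsequence of any given subsequence. We may therefore assume that either $\Delta^2=O(\tau)$ or $\Delta^2/\tau\to\infty$.

**Case 1: $\Delta^2=O(\tau)$.** Since $S(\Delta)\le\Delta/2$, we have $\tau\to\infty$. We compare an optimal solution with the piling classifier. By (5) and (6),
$$\sum_{p'<q'}(2\gamma_{p'q'})^{-2}\le\sum_{p'<q'}L_{p'q'}^{-2}\le\sum_{p'<q'}D_{p'q'}^{-2}+O_P(\tau^{-2}).$$
By (1), each term on the left is at least $D_{p'q'}^{-2}$. Hence $(2\gamma_{pq})^{-2}\le D_{pq}^{-2}+O_P(\tau^{-2})$. Since $D_{pq}^2=O_P(\tau)$, it follows that
$$2\gamma_{pq}/D_{pq}\ge1-O_P(1/\tau).$$
Let $\bar u=(\bar x^p-\bar x^q)/D_{pq}$. Using (1) again,
$$\|u^{pq}-\bar u\|^2=2-2\langle u^{pq},\bar u\rangle=O_P(1/\tau).$$
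As $\|\bar z^p\|=O_P(\sqrt\tau)$, we obtain
$$\begin{aligned}h_{pq}(\mu^p)&=h_{pq}(\bar x^p)-\langle u^{pq},\bar z^p\rangle\ \ge\ \frac{D_{pq}}2-\langle\bar u,\bar z^p\rangle-O_P(1)\\&=\frac{\|\mu^p-\mu^q-\bar z^q\|^2-\|\bar z^p\|^2}{2D_{pq}}-O_P(1).\end{aligned}$$
By (5), the last fraction is $(1+o_P(1))S(\Delta)+o_P(1)$. This proves (7).

**Case 2: $\Delta^2/\tau\to\infty$.** Now $\Delta\to\infty$ and $S(\Delta)=(1+o(1))\Delta/2$. The pair may contribute very little to the objective. We therefore need a competitor that leaves the margins of all much closer pairs unchanged.

Pass to a subsequence on which every ratio $\Delta_{p'q'}/\Delta$ converges in $[0,\infty]$. Put two labels in the same *group* when their ratio tends to zero. This is an equivalence relation, and $p$ and $q$ lie in different groups. Choose one mean $\mu^B$ from each group $B$, and put $\Delta_{BB'}=\|\mu^B-\mu^{B'}\|$. For $p'\in B$ and $q'\in B'\ne B$ we have
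$$\Delta=O(\Delta_{BB'}),\qquad D_{p'q'}=(1+o_P(1))\Delta_{BB'}. \tag{8}$$

Let $F_B(x)=\langle\mu^B,x\rangle-\|\mu^B\|^2/2$. For $y_i\in B\ne B'$,
$$(F_B-F_{B'})(x^i)=\Delta_{BB'}\big(\Delta_{BB'}/2+o(\Delta)+\zeta_{B'i}\big),$$
where $\zeta_{B'i}$ is the component of $z^i$ in the direction of $\mu^B-\mu^{B'}$. To correct the examples with large noise, define
$$t_{B'i}=\Delta_{BB'}\max\{0,\ |\zeta_{B'i}|-\sqrt{\Delta_{BB'}}\},$$
and put $t_{B'i}=0$ when $y_i\in B'$. The sub-Gaussian tail bound gives $\mathbb E\,t_{B'i}^2\to0$. By (4), there is a linear function $\varphi_{B'}$, with gradient in the range of $\Pi$, such that
$$\varphi_{B'}(x^i)=t_{B'i}\ \text{ for all } i,\qquad\|\nabla\varphi_{B'}\|^2\le\frac{16}T\sum_it_{B'i}^2=o_P(1).$$
Put $\tilde F_B=F_B-\varphi_B$. The function $\tilde F_B-\tilde F_{B'}$ is at least $(1-o(1))\Delta_{BB'}^2/2$ on all examples of group $B$, and its gradient has norm $\Delta_{BB'}+o_P(1)$. By (8), it separates any $p'\in B$ from any $q'\in B'$ with geometric margin at least $(1-o_P(1))D_{p'q'}/2$.

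Take any separating classifier, and add $R\tilde F_B$ to $f_r$ for every group $B$ and every $r\in B$. Margins inside a group do not change. As $R\to\infty$, margins between groups tend to those of $\tilde F$. We apply this along the minimizing sequence that defines our optimal solution, and cancel the terms inside groups. With $\sum'$ denoting the sum over pairs in different groups, we obtain
$${\sum}'(2\gamma_{p'q'})^{-2}\le(1+o_P(1)){\sum}'D_{p'q'}^{-2}={\sum}'D_{p'q'}^{-2}+o_P(\Delta^{-2}).$$
As in Case 1, (1) lets us isolate one term, and $\gamma_{pq}\ge(1-o_P(1))\Delta/2$ follows. Therefore
$$h_{pq}(\mu^p)\ge\gamma_{pq}-\|\bar z^p\|\ge(1-o_P(1))\Delta/2,$$
which proves (7).

A new example of class $p$ can be misclassified only if $\langle u^{pq},z\rangle\le-h_{pq}(\mu^p)$ for some $q$. When $h_{pq}(\mu^p)>0$, this event has probability at most $h_{pq}(\mu^p)^{-2}$ by Chebyshev's inequality. If $\xi$ is Gaussian, it has probability at most $\Phi(-h_{pq}(\mu^p))$. We have thus proved our main theorem.

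**Theorem 1.** *Consider the model of Sect. 2.3 under (3), with $c$ fixed and arbitrary means. Every optimal solution of (GM) satisfies (7) for each pair with $S(\Delta_{pq})\to\infty$. If $S(\Delta_{\min})\to\infty$, its test error tends to zero in probability. If in addition $\xi$ is Gaussian, then*
$$\mathrm{err}\le\exp\left(-(1-o_P(1))\,\frac{\Delta_{\min}^4}{8(\Delta_{\min}^2+2\tau)}\right).$$

### 3.3 A Matching Lower Bound

We now work in the standard Gaussian model. The exponent, and the use of a Gaussian prior to establish it, are due to Ndaoud [13], who treats the expected error for two symmetric classes. We give a short argument for the version in probability that matches Theorem 1.

Given $\Delta>0$, draw the means independently from $N(0,sI)$, where $2ns=(1+n^{-1/4})\Delta^2$. Then $\Delta_{\min}\ge\Delta$ w.h.p. With $\omega=s/(s+1/k)$, we can write $\mu^p=\omega\bar x^p+\varepsilon^p$, where the $\varepsilon^p$ are independent, identically distributed, and independent of the training set. Moreover,
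$$\omega D_{12}=(1+o_P(1))\,\omega\sqrt{2n(s+1/k)}=(2+o_P(1))\,S(\Delta).$$

Let $\mathcal R$ be the region that an arbitrary learning rule assigns to class 1. If $\mathcal R$ or its complement is a null set, then $\mathrm{err}\ge1/c$. Otherwise, put $G(\mu)=\Phi^{-1}(\Pr(\mu+z\in\mathcal R))$. The Neyman–Pearson lemma shows that $G$ is 1-Lipschitz. Hence
$$G(\mu^1)-G(\mu^2)\le\omega D_{12}+\big[G(\omega\bar x^2+\varepsilon^1)-G(\omega\bar x^2+\varepsilon^2)\big].$$
The bracket has a symmetric distribution, so it is nonpositive with probability at least $1/2$. In that event, $G(\mu^1)\le\omega D_{12}/2$ or $G(\mu^2)\ge-\omega D_{12}/2$. The error on class 1 is $\Phi(-G(\mu^1))$, and the error on class 2 is at least $\Phi(G(\mu^2))$. Averaging over the prior gives the following.

**Theorem 2.** *In the standard Gaussian model with $c$ fixed and $n\ge2m$, take any learning rule and any sequence $\Delta>0$. There are means with $\Delta_{\min}\ge\Delta$ such that, with probability at least $1/2-o(1)$,*
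$$\mathrm{err}\ge\frac1c\,\Phi\big(-(1+o(1))S(\Delta)\big).$$

**Corollary 1.** *In this model, if $S(\Delta)\to\infty$, GM-SVM attains the minimax error exponent $S(\Delta)^2/2$ over all means with $\Delta_{\min}\ge\Delta$. If $S(\Delta)$ stays bounded, no rule has vanishing error for all such means.*

### 3.4 A Certificate of Global Optimality

We next solve (GM) exactly under a condition on the data. This subsection is deterministic, and the classes may have any sizes.

Assume that no three of the $v^p$ are collinear. Let $\eta>0$ be the least altitude of a triangle formed by them, and let $L=\max L_{pq}$. Suppose that for every ordered pair $p\ne q$ we have a point $a^{pq}$ in the convex hull of class $p$, such that the vectors $g^{pq}=L_{pq}^{-4}P(a^{pq}-a^{qp})$ satisfy
$$\sum_{q\ne p}g^{pq}=0\ \text{ for all }p,\qquad g:=\max_{p\ne q}\|g^{pq}\|<\frac{\eta}{18L^4}. \tag{9}$$

For a separating classifier, put $U^{pq}=L_{pq}u^{pq}$, $U^{pp}=0$ and $R^{pq}=U^{pq}-(v^p-v^q)$. From $2\gamma_{pq}\le\langle u^{pq},a^{pq}-a^{qp}\rangle$ we get
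$$\frac{2\gamma_{pq}}{L_{pq}}\le1-\frac{\|R^{pq}\|^2}{2L_{pq}^2}+L_{pq}^2\langle U^{pq},g^{pq}\rangle .$$
Since $t^{-2}\ge3-2t$ for $t>0$, it follows that
$$(2\gamma_{pq})^{-2}\ge L_{pq}^{-2}+L^{-4}\|R^{pq}\|^2-2\langle U^{pq},g^{pq}\rangle. \tag{10}$$

The main point is that the last term, summed over all pairs, is quadratically small. Fix distinct labels $p,q,r$. For the ordered pairs $pq,qr,rp$, denote the corresponding vectors by $U_j$ and $R_j$, $j=1,2,3$. The vectors $E_j=U_j-R_j$ are the sides of the triangle, so $\sum_jE_j=0$ and $PE_j=0$.

The three weight differences also sum to zero. Hence $\sum_j\theta_jU_j=0$ for some $\theta_j>0$. Normalize the largest coefficient to one, say $\theta_3=1$. Then
$$(1-\theta_1)E_1+(1-\theta_2)E_2=\sum_j\theta_jR_j .$$
Taking the components orthogonal to $E_2$ and to $E_1$ gives $(1-\theta_j)\eta\le\sum_l\|R_l\|$ for each $j$. Consequently,
$$\Big\|P\sum_jU_j\Big\|=\Big\|\sum_j(1-\theta_j)PR_j\Big\|\le\frac3\eta\sum_j\|R_j\|^2. \tag{11}$$

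Since $g^{qp}=-g^{pq}$, the first condition in (9) implies $\sum_{p<q}\langle U^{qr}+U^{rp},g^{pq}\rangle=0$ for each $r$. Thus
$$\sum_{p<q}\langle U^{pq},g^{pq}\rangle=\frac1c\sum_{p<q}\sum_r\langle U^{pq}+U^{qr}+U^{rp},g^{pq}\rangle\le\frac{9g}\eta\sum_{p<q}\|R^{pq}\|^2 .$$
For the inequality we used $g^{pq}\in V$ and (11). The terms with $r\in\{p,q\}$ vanish, each triangle occurs three times, and each pair lies in $c-2$ triangles. Summing (10) now gives
$$\sum_{p<q}(2\gamma_{pq})^{-2}\ge\sum_{p<q}L_{pq}^{-2}+\Big(L^{-4}-\frac{18g}\eta\Big)\sum_{p<q}\|R^{pq}\|^2 .$$
This inequality passes to limits, and the piling classifier has objective value $\sum L_{pq}^{-2}$. Every optimal solution therefore has $R^{pq}=0$ for all pairs. With these normals, $2\gamma_{pq}\le L_{pq}$, and equality holds only for the bisector of $v^p$ and $v^q$. We obtain the following.

**Theorem 3.** *Suppose that no three of the $v^p$ are collinear and that points $a^{pq}$ satisfying (9) exist. Then the boundaries of the piling classifier form the unique optimal solution of (GM).*

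### 3.5 Exact Solutions for Gaussian Classes

We construct the certificate in the standard Gaussian model. Here $c$ may grow, and we assume
$$\max_{p,q}\Delta_{pq}^2=O(\tau),\qquad n\gg c^2k\log m. \tag{12}$$
All estimates in this subsection hold w.h.p., uniformly over labels and examples.

The map $\Xi:\mathcal A\to\mathbf R^n$, $\Xi\alpha=\sum_i\alpha_ix^i$, is a standard Gaussian matrix in any orthonormal basis of $\mathcal A$. It is independent of the centroids. By (F2), its singular values lie in $[\sqrt n/4,\,2\sqrt n]$. Define
$$\beta(v)=(\Xi^\top\Xi)^{-1}\Xi^\top v\in\mathcal A,\qquad\text{so that}\qquad Pv=\sum_i\beta_i(v)x^i .$$
If $v$ is independent of $\Xi$, then $\|\Xi^\top v\|\le2\sqrt m\|v\|$ except with probability $e^{-m/2}$. By rotation invariance, the direction of $\beta(v)$ is uniform in $\mathcal A$, which has dimension at least $m/2$. Each coordinate of this direction is therefore $O(\sqrt{(\log m)/m})$ except with probability $m^{-4}$. A union bound gives
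$$\|Pv\|=O\big(\|v\|\sqrt{m/n}\big),\qquad\|\beta(v)\|_\infty=O\big(\|v\|\sqrt{\log m}\,/n\big) \tag{13}$$
for all the vectors $v=\bar x^p-\bar x^q$ and $v=\mu^p-\mu^q$.

Gaussian and chi-squared tail bounds, together with (2) and (13), show that $L_{pq}^2=\Delta_{pq}^2+2\tau+o(\tau)$. If $\alpha\in\mathbf R^c$ has sum zero and at most three nonzero entries, then
$$\Big\|\sum_p\alpha_pv^p\Big\|^2=-\sum_{p<q}\alpha_p\alpha_qL_{pq}^2=\Big\|\sum_p\alpha_p\mu^p\Big\|^2+(1+o(1))\tau\|\alpha\|^2 .$$
An altitude is the norm of such a combination with one coefficient equal to one. So $\eta$ and all $L_{pq}$ are of order $\sqrt\tau$.

Now define
$$\beta^q=\sum_{r\ne q}L_{qr}^{-4}\,\beta(\bar x^q-\bar x^r),\qquad F^{pq}=\sum_{i\in M^p}\beta^q_ix^i,\qquad a^{pq}=\bar x^p+L_{pq}^4F^{pq}.$$
By (12) and (13),
$$L_{pq}^4|\beta_i^q|=O\big(c\sqrt{\tau\log m}\,/n\big)=o(1/k).$$
Hence $a^{pq}$ is a convex combination of the examples of class $p$. Furthermore,
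$$g^{qp}=L_{pq}^{-4}P(\bar x^q-\bar x^p)+F^{qp}-F^{pq}.$$
By definition, $\sum_{p\ne q}L_{pq}^{-4}P(\bar x^q-\bar x^p)=\sum_pF^{pq}$. Also $\sum_pF^{qp}=0$, because $\sum_p\beta^p=0$. This proves the first condition in (9). The second follows from
$$L_{pq}^4\|g^{pq}\|\le O\big(\sqrt{\tau m/n}\big)+4\sqrt n\cdot\sqrt k\cdot o(1/k)=o(\sqrt\tau).$$

It remains to evaluate the piling classifier at the means. We have
$$h_{pq}(\mu^p)=\frac{\|Q(\mu^p-\mu^q)\|^2+\langle Q(\mu^p-\mu^q),\bar z^p-\bar z^q\rangle}{2L_{pq}}-\frac12\langle u^{pq},\bar z^p+\bar z^q\rangle .$$
Here $Q$ is independent of the centroids, and $u^{pq}=(v^p-v^q)/L_{pq}$ is independent of $\bar z^p+\bar z^q$. So both inner products are conditionally Gaussian, and each contributes $O(\sqrt{(\log m)/k})$. By (13), the remaining term is $(1+o(1))S(\Delta_{pq})$. This gives the next theorem.

**Theorem 4.** *In the standard Gaussian model under (12), with $c$ allowed to grow, the piling classifier is w.h.p. the unique optimal solution of (GM). Moreover, w.h.p. and uniformly over all pairs,*
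$$h_{pq}(\mu^p)=(1+o(1))\,S(\Delta_{pq})+O\big(\sqrt{(\log m)/k}\big).$$

## 4 Comparison with AT-SVM and AT-SVM-SR

We remain in the standard Gaussian model, with $c$ fixed. Fix distinct vectors $\nu^1,\dots,\nu^c\in\mathbf R^{c}\subset\mathbf R^n$ with sum zero, and let $\mu^p=\Delta\nu^p$. Centering is no restriction, since all three machines commute with translations. We assume
$$n\gg k\log k,\qquad\sqrt\tau\ll\Delta^2\ll\tau, \tag{14}$$
and put $\delta=\Delta^2/\tau$. Then $\delta\to0$, $S(\Delta_{\min})\to\infty$, and (12) holds.

We take the weights in the span of the differences $x^i-x^j$. For (AT) and both phases of AT-SVM-SR this loses nothing, since an orthogonal component of a weight difference only increases the objective.

### 4.1 Classifiers with All Constraints Active

Let $\varphi_i$ be the affine function, with gradient in this span, that equals one at $x^i$ and zero at the other examples. A classifier is determined by its functional margins through
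$$f_q=-\sum_{i\notin M^q}\sigma_{qi}\varphi_i .$$
We can therefore use the $\sigma_{qi}$ as free coordinates.

Put $\lambda_p=\sum_{i\in M^p}\varphi_i$. For a symmetric array $t=(t_{pq})_{p\ne q}$, the classifier
$$f^t_q=-\sum_{p\ne q}t_{pq}\lambda_p$$
has $\sigma_{qi}=t_{pq}$ for all $i\in M^p$. The piling classifier is a positive multiple of $f^\ell$, where $\ell_{pq}=L_{pq}^2/(2\tau)$.

The gradient of $\lambda_p$ is orthogonal to $V$, so the $\lambda_p$ are the barycentric coordinates of the simplex $v^1,\dots,v^c$. Let $\bar v$ be its center, and define the $c\times c$ matrices
$$\Gamma_{pq}=\frac{\langle v^p-\bar v,\,v^q-\bar v\rangle}{\tau},\qquad K_{pq}=\langle\nu^p,\nu^q\rangle,\qquad H=I-\frac1c\mathbf 1\mathbf 1^\top .$$
With $\Gamma^+$ denoting the pseudoinverse,
$$\lambda_q(x)=\frac1c+\frac1\tau\sum_r\Gamma^+_{qr}\langle v^r-\bar v,\,x-\bar v\rangle .$$

Let $x=\mu^p+z$ be a new example, and let $\bar z$ be the average of the $\bar z^r$. Then
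$$v^r-\bar v=Q(\mu^r+\bar z^r-\bar z),\qquad Q(x-\bar v)=Q(\mu^p+z-\bar z).$$
We expand the inner products, conditionally on $Q$.

- Two means give $\Delta^2(K+o_P(1))$, by (13).
- A mean and a noise vector give $O_P(\Delta)$.
- The Gram matrix of the vectors $Q(\bar z^r-\bar z)$ is $(\tau+O(1))H+O_P(\sqrt n/k)$, since $Q$ has rank $n-m+c$.
- These vectors are independent of $z-\bar z$, so their inner products with it are $O_P(\sqrt\tau)$.

By (14), all the error terms are $o_P(\Delta^2)$. Hence
$$\Gamma=H+\delta K+o_P(\delta),\qquad\lambda_q(x)=\frac1c+\delta K_{pq}+o_P(\delta). \tag{15}$$
In particular, $\ell_{qr}-1=\delta\|\nu^q-\nu^r\|^2/2+o_P(\delta)$. Below, "const" denotes a quantity that does not depend on $q$. Suppose that, for some $\kappa$, an array $t=1+O_P(\delta)$ satisfies
$$\frac1c\sum_{r\ne q}(t_{rq}-1)=\frac{\kappa\delta}2\|\nu^q\|^2+\text{const}+o_P(\delta). \tag{16}$$
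The array $t=1$ satisfies this with $\kappa=0$, and $t=\ell$ with $\kappa=1$. Since $f_q^t=\lambda_q-1-\sum_{r\ne q}(t_{rq}-1)\lambda_r$, (15) gives
$$f_q^t(x)=\text{const}+\delta\Big(\langle\nu^p,\nu^q\rangle-\frac\kappa2\|\nu^q\|^2\Big)+o_P(\delta). \tag{17}$$

We also need a test for the optimality of $f^t$. Let $\Omega$ be a function of the weight differences whose gradient at $f^t$ has the form
$$\nabla_{w^q}\Omega=\sum_rG_{qr}v^r,\qquad G\mathbf 1=0,\qquad G=\theta\,(H+o_P(1)),\quad\theta>0. \tag{18}$$
With $d=\sum_rG_{qr}\bar x^r$, this gradient equals $d-Pd$. For $i\in M^p$ and $q\ne p$, (13) and (14) give, uniformly in $i$,
$$\frac{\partial\Omega}{\partial\sigma_{qi}}=-\langle d-Pd,\nabla\varphi_i\rangle=-\frac{G_{qp}}k+\beta_i(d)=\frac\theta k\Big(\frac1c+o_P(1)\Big). \tag{19}$$
All these derivatives are positive w.h.p. If $\Omega$ is convex, $f^t$ is then its unique minimizer subject to $\sigma_{qi}\ge t_{y_iq}$.

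### 4.2 AT-SVM

We treat (AT) together with other regularizers. Call $\Omega$ *regular* if it is convex and equals $\Psi(\Sigma)$, where $\Sigma$ is the Gram matrix of the centered weights, for a fixed function $\Psi$ with these properties:

- it is invariant under relabeling of the classes;
- it is homogeneous of positive degree;
- it is positive and continuously differentiable near $H$, in the space of symmetric matrices with zero row sums.

Examples are $\sum_{p<q}\|w^p-w^q\|^a$, as used in [14], and the Schatten $a$-norm of the centered weights, for $1\le a<\infty$.

At $t=1$, the weights are $w^q=\tau^{-1}\sum_r\Gamma^+_{qr}v^r$, and $\Sigma=\Gamma^+/\tau$. The matrix $G$ in (18) is thus a positive multiple of $\nabla\Psi(\Gamma^+)\Gamma^+$, which tends to $\nabla\Psi(H)$. This limit is a multiple of $H$ by invariance, and the multiple is positive by Euler's identity. So (18) holds. W.h.p. the unique solution is $f^1$, and $\kappa=0$.

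### 4.3 AT-SVM-SR

Fix $\rho>1$. Substitute $s_{pq}=\rho(2t_{pq}-1)$ in (SR), and divide the classifier by $2\rho/(1+\rho)$. We obtain the equivalent convex problem
$$\text{minimize}\ \ \tau\sum_{p<q}\frac{\|w^p-w^q\|^2}{2t_{pq}-1}\quad\text{subject to}\quad\sigma_{qi}\ge t_{y_iq},\quad\frac{1+\rho^{-1}}2\le t_{pq}\le\frac{1+\rho}2. \tag{20}$$
The parameter $\rho$ now appears only in a box that has $t=1$ in its interior.

Let $J(t)$ be the objective value at $(f^t,t)$. It is convex in $t$ and smooth in $(t,\Gamma)$ near $(1,H)$. The weights of $f^t$ satisfy $\langle w^p-w^q,v^p-v^q\rangle=2t_{pq}$. Let $N_{pq}(t)$ be the component of $\sqrt\tau\,(w^p-w^q)$ orthogonal to $v^p-v^q$. It is linear in $t$ and vanishes at $t=\ell$. Therefore
$$J(t)=\sum_{p<q}\frac2{\ell_{pq}}+\sum_{p<q}\frac{2(t_{pq}-1)^2/\ell_{pq}+\|N_{pq}(t-\ell)\|^2}{2t_{pq}-1}. \tag{21}$$
When $\Gamma=H$, we have $\ell=1$, and $J$ has a nondegenerate minimum at $t=1$. By (15), the implicit function theorem and convexity, $J$ has w.h.p. a unique minimizer $t=1+O_P(\delta)$, and $\nabla J(t)=0$.

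With this $t$ fixed, the objective of (20) satisfies (18) with $\theta=2c$. By joint convexity and $\nabla J(t)=0$, its value at any feasible point $(\sigma',t')$ is at least
$$J(t)+\sum_i\sum_{q\ne y_i}\frac{\partial\Omega}{\partial\sigma_{qi}}\,(\sigma'_{qi}-t'_{y_iq}),$$
with the positive derivatives of (19). So every solution has all margin constraints active, and $(f^t,t)$ is the unique solution. The objective of the second phase is proportional to $\sum\|w^p-w^q\|^2/t_{pq}^2$. It also satisfies (18), so the second phase returns the same classifier.

It remains to find $\kappa$. For symmetric arrays $a,b$ with zero diagonal, write
$$\langle a,b\rangle=\sum_{p<q}a_{pq}b_{pq},\qquad\mathcal B(a,b)=\frac12\sum_{p<q}\langle N_{pq}(a),N_{pq}(b)\rangle,$$
where $\mathcal B$ is evaluated at $\Gamma=H$. Differentiating (21) in a fixed direction $a$ gives
$$\langle a,t-1\rangle+\mathcal B(a,t-\ell)=O_P(\delta^2). \tag{22}$$

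At $\Gamma=H$, the vectors $e^r=\sqrt\tau\,\nabla\lambda_r=(v^r-\bar v)/\sqrt\tau$ have Gram matrix $H$. The weights of $f^b$ satisfy
$$\sqrt\tau\,(w^p-w^q)=-\sum_r(b_{rp}-b_{rq})e^r .$$
The vector $e^p+e^q$ is orthogonal to $v^p-v^q$. Writing $\hat b_p=\sum_rb_{rp}$, we find
$$\langle N_{pq}(b),e^p+e^q\rangle=\frac2c\,(\hat b_p-\hat b_q).$$
Now take $a_{pq}=\alpha_p+\alpha_q$ for $p\ne q$, where $\sum_p\alpha_p=0$. For this array, $\sqrt\tau\,(w^p-w^q)=2\alpha_pe^p-2\alpha_qe^q$, and so $N_{pq}(a)=(\alpha_p-\alpha_q)(e^p+e^q)$. It follows that
$$\mathcal B(a,b)=\frac1c\sum_{p<q}(\alpha_p-\alpha_q)(\hat b_p-\hat b_q)=\sum_p\alpha_p\hat b_p=\langle a,b\rangle .$$
Thus (22) says that the row sums of $2(t-1)-(\ell-1)$ agree up to $O_P(\delta^2)$. Since $\ell$ satisfies (16) with $\kappa=1$, the array $t$ satisfies it with $\kappa=1/2$.

### 4.4 The Limiting Decisions

By Theorem 4, GM-SVM corresponds to $t=\ell$. Inserting the three values of $\kappa$ in (17) proves the following theorem.

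**Theorem 5.** *Consider the standard Gaussian model with $c$ fixed and $\mu^p=\Delta\nu^p$, where the $\nu^p$ are fixed, distinct and sum to zero. Assume (14). With probability tending to one, a new example of class $p$ receives a label in*
$$\operatorname*{argmax}_q\Big(\langle\nu^p,\nu^q\rangle-\frac\kappa2\|\nu^q\|^2\Big),$$
*where*

- *$\kappa=0$ for AT-SVM, also when its objective is replaced by any regular $\Omega$ and the weights are taken in the span of the differences $x^i-x^j$;*
- *$\kappa=1/2$ for AT-SVM-SR with any fixed $\rho>1$, with or without its second phase;*
- *$\kappa=1$ for GM-SVM.*

Thus GM-SVM selects the correct mean. AT-SVM-SR selects the mean nearest to $2\mu^p$, and AT-SVM selects the mean that is farthest in the direction of $\mu^p$.

For $\nu=(-3,1,2)$, both AT-SVM and AT-SVM-SR send the second class to the third, and they classify the other two correctly. For $\nu=(0,\pm1,\dots,\pm\frac{c-1}2)$, both fail on every class other than the central one and the two extreme ones, and AT-SVM-SR succeeds on these three. Together with Theorem 1, this gives the table in Sect. 1 and the following corollary.

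**Corollary 2.** *Under (14), there are three standard Gaussian classes with $\Delta_{\min}=\Delta$ on which the errors of hard-margin AT-SVM and AT-SVM-SR, for any fixed $\rho>1$, tend to $1/3$ in probability. On the same classes, the error of GM-SVM is at most $\exp(-(1-o_P(1))\,k\Delta^4/(16n))$.*

In this range, every geometric margin of each of the three machines is $(1+o_P(1))\sqrt{\tau/2}$, because $t\to1$ and $\Gamma\to H$. So even an approximation ratio tending to one for (GM) does not guarantee a small test error.

## 5 Concluding Remarks

We have shown that, for a fixed number of balanced standard Gaussian classes in high dimension, exact geometric margin maximization attains the minimax error exponent for every configuration of the means. AT-SVM and AT-SVM-SR can lose whole classes in a range where this exponent diverges. In the same range the nonconvex problem has a closed-form solution, and no fixed choice of $\rho$ removes the remaining half of the bias.

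Our analysis concerns hard margins, and we make no claim about soft-margin machines with a tuned penalty. Equal class sizes matter, since unequal sizes already bias the binary SVM in high dimension [12]. We do not know whether Theorem 1 extends to a growing number of classes without the restrictions (12).
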